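\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\Ibec}[1]{I_{\mathrm{BEC}}^{(#1)}}
\newcommand{\Ibsc}{I_{\mathrm{BSC}}^{(t)}}
\newcommand{\Ibms}{I_{\mathrm{BMS}}^{(t)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}
\title{Binary Linear Codes Retain at Least 89.9\% of Their BEC Mutual Information on Every BMS Channel of the Same Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a codeword be drawn uniformly from a binary linear code. We lower bound its mutual information over a binary symmetric channel (BSC) by a code-independent multiple of its mutual information over a binary erasure channel (BEC) of arbitrary capacity. The best multiple was known for sufficiently clean erasure channels, by a theorem of Erez, Ordentlich and Shamai, and for sufficiently noisy ones, by a theorem of Hassani, Kudekar, Mondelli and Urbanke. Our multiple agrees with theirs in these two ranges and strictly improves on both throughout the range between them. When the two capacities are equal, it raises the universal constant from $\log_2(e)/2\approx0.721$ to $\log_2(1+\sqrt2)/\sqrt2\approx0.899$, and the BSC may be replaced by any binary-input memoryless output-symmetric (BMS) channel. No universal constant can exceed $0.948$. For repetition codes we prove the constant $0.925$, which confirms a numerical observation of Erez, Ordentlich and Shamai on information combining.
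\end{abstract}

\section{Introduction}

Let $X^n$ be a random binary vector, and let $Y^n$ be the output of a memoryless channel fed with $X^n$. We write $\Ibsc(X^n;Y^n)$ and $\Ibec{t}(X^n;Y^n)$ for the mutual information when the channel is the binary symmetric channel (BSC) or the binary erasure channel (BEC) of capacity $t$. We write $\Ibms(X^n;Y^n)$ when it is a binary-input memoryless output-symmetric (BMS) channel of capacity $t$. Such a channel is equivalent to a BSC whose crossover probability is random, independent of the input, and known to the receiver. At a given capacity, the BSC and the BEC are the two extremes of the more capable order on BMS channels~\cite{Sasoglu}. This order tensorizes~\cite[Problem 6.18]{CK}, so every input satisfies
\begin{align}
\Ibsc(X^n;Y^n)\le\Ibms(X^n;Y^n)\le\Ibec{t}(X^n;Y^n).
\label{eq:order}
\end{align}
If $X^n$ is uniform on a linear code, the last term is the expected rank of a random set of columns of the generator matrix. It is usually much easier to analyze than the other two, which motivates inequalities in the reverse direction.

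Throughout, $\log$ is to base $2$, $\ln$ is the natural logarithm, and $h$ is the binary entropy function. For the BSC with crossover probability $p<1/2$ and capacity $t=1-h(p)\in(0,1)$, put
\begin{align*}
\eta_t=(1-2p)^2,\qquad z_t=\sqrt{1-\eta_t},\qquad \alpha_t=t/\eta_t .
\end{align*}
Here $\eta_t$ is the strong data processing inequality (SDPI) coefficient and $z_t$ is the Bhattacharyya parameter. They satisfy $1-z_t<t<\eta_t$.

Samorodnitsky~\cite{Sam16} bounded $\Ibsc(X^n;Y^n)$ from below, for every input, by a convex function of $\Ibec{\eta_t}(X^n;Y^n)$. For $X^n$ uniform on a shifted linear code, Erez, Ordentlich and Shamai~\cite[Theorem 1]{EOS} replaced this function by its chord:
\begin{align}
\Ibsc(X^n;Y^n)\ge\alpha_t\cdot\Ibec{\eta_t}(X^n;Y^n).
\label{eq:EOS}
\end{align}
A second line of work, which includes~\cite{HSS}, compares the BSC with a noisier BEC. Its sharp form is due to Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU}. Their theorem covers all BMS channels and R\'enyi orders. For the BSC and Shannon entropy it states that linear codes satisfy
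\begin{align}
\Ibsc(X^n;Y^n)\ge\Ibec{1-z_t}(X^n;Y^n).
\label{eq:HKMU}
\end{align}
Finally, Kougang-Yombi and H\k{a}z{\l}a~\cite{KH} compared any BSC with any BEC, for all inputs, at the price of an additive loss proportional to $n$. When the loss is positive, their bound is void for codes whose mutual information is a small enough fraction of $n$.

Inequalities~\eqref{eq:EOS} and~\eqref{eq:HKMU} address two cases of one question. Given $t$ and $\lambda$, for how large a factor $\beta$ does
\begin{align}
\Ibsc(X^n;Y^n)\ge\beta\cdot\Ibec{\lambda}(X^n;Y^n)
\label{eq:question}
\end{align}
hold for all linear codes? Long repetition codes force $\beta\le1$, and one uncoded bit forces $\beta\le t/\lambda$. The BEC mutual information is non-decreasing in $\lambda$, and its ratio to $\lambda$ is non-increasing~\cite[Lemma 1]{EOS}. Hence the answer is $1$ for $\lambda\le1-z_t$, and it is $t/\lambda$ for $\lambda\ge\eta_t$. For $1-z_t<\lambda<\eta_t$, the two inequalities give only
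\begin{align}
\beta=\max\left\{\alpha_t,\ \frac{1-z_t}{\lambda}\right\}.
\label{eq:old}
\end{align}
This middle range contains the case $\lambda=t$, which measures how far apart the two ends of~\eqref{eq:order} can be. In that case~\eqref{eq:old} tends to $\log(e)/2\approx0.721$ as $t\to0$, the constant of~\cite[Corollary 2]{EOS}.

Our main result establishes~\eqref{eq:question} with a factor $\beta(t,\lambda)$ that is optimal in the two outer ranges and strictly exceeds~\eqref{eq:old} in the whole middle range. At equal capacities it satisfies
\begin{align}
\beta(t,t)\ge\beta_0:=\frac{\log(1+\sqrt2)}{\sqrt2}=0.8991\ldots
\label{eq:beta0}
\end{align}
We do not determine the best universal constant, but a repetition code of length five shows that it is below $0.948$.

The proof moves continuously from the BSC to the BEC. Only the coordinates that are not determined by the noiselessly received bits contribute to the derivative of the mutual information. Their expected number is the slope of the BEC mutual information, and this makes the total loss multiplicative. We bound the average contribution of these coordinates by a one-letter optimization. Its constraints are a family of correlation inequalities discovered in~\cite{HKMU}. The first part of our path is also taken from~\cite{HKMU}.

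For repetition codes,~\eqref{eq:question} is an information combining problem~\cite{LH,SSZ}. Remark~4 of~\cite{EOS} reports numerical evidence that the constant $0.92$ is valid for these codes when $\lambda=t$. We prove this in Section~\ref{sec:combining}, by a separate argument.

\section{Main Result}

The \emph{bias} of a bit $B$ is $\E(-1)^B$. A bit with squared bias $v$ has entropy $1-\phi(v)$, where
\begin{align}
\phi(v)=1-h\Big(\frac{1-\sqrt v}{2}\Big)=\sum_{k\ge1}c_kv^k,\quad
c_k=\frac{\log e}{2k(2k-1)}.
\label{eq:phi}
\end{align}
In particular $\phi(\eta_t)=t$. After this bit is observed through a BSC with SDPI coefficient $\eta$, its conditional entropy is
\begin{align}
L(\eta,v)=1-\phi(v)-\phi(\eta)+\phi(\eta v).
\end{align}
For $0\le\eta<1$, $0\le v\le1$ and an integer $j\ge1$, write $\rho=\sqrt\eta$ and $m=\sqrt v$, and define
\begin{align}
\chi_j(\eta,v)=\sum_{s=\pm1}\frac{\rho+sm}{2}
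\left[1-\Big(\frac{\rho+sm}{1+s\rho m}\Big)^{2j}\right].
\label{eq:chi}
\end{align}
Both $L$ and $\chi_j$ vanish at $v=1$.

\begin{definition}
A random variable $V$ with values in $[0,1]$ is \emph{$\eta$-admissible} if $\E\chi_j(\eta,V)\ge0$ for all $j\ge1$.
\end{definition}

For $0<t<1$, $0<\lambda\le1$ and $0\le\eta\le\eta_t$, let
\begin{align}
\Delta_\eta=\sup_V\ \E\left[\frac{z_t\,L(\eta,V)}{\sqrt{1-\eta}}-(1-\lambda)L(0,V)\right],
\label{eq:Delta}
\end{align}
where $V$ ranges over the $\eta$-admissible variables. The choice $V\equiv1$ shows that $\Delta_\eta\ge0$. Set
\begin{align}
\beta(t,\lambda)=1-\frac1\lambda\,\inf_{0\le\eta\le\eta_t}\Delta_\eta .
\end{align}

\begin{theorem}
\label{thm:main}
Let $X^n$ be uniform on a coset $C+u$ of a linear code $C\subset\{0,1\}^n$. For all $0<t<1$ and $0<\lambda\le1$,
\begin{align}
\Ibsc(X^n;Y^n)\ge\beta(t,\lambda)\cdot\Ibec{\lambda}(X^n;Y^n).
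\label{eq:main}
\end{align}
The factor has the following properties.
\begin{itemize}
\item[(a)] $\beta(t,\lambda)=1$ if $\lambda\le1-z_t$, and $\beta(t,\lambda)=t/\lambda$ if $\lambda\ge\eta_t$.
\item[(b)] $\beta(t,\lambda)>\max\{\alpha_t,(1-z_t)/\lambda\}$ if $1-z_t<\lambda<\eta_t$.
\item[(c)] $\beta(t,t)\ge\beta_0=\log(1+\sqrt2)/\sqrt2$.
\end{itemize}
\end{theorem}

From now on we abbreviate $G(\lambda)=\Ibec{\lambda}(X^n;Y^n)$.

\begin{remark}
\label{rem:explicit}
At $\eta=\eta_t$, definition~\eqref{eq:Delta} reads
\begin{align}
\Delta_{\eta_t}=\lambda-t+\sup_V\E\left[\phi(\eta_tV)-\lambda\phi(V)\right].
\label{eq:Deltatop}
\end{align}
Dropping the admissibility constraint gives a bound that is easy to evaluate:
\begin{align}
\lambda\,\beta(t,\lambda)\ge t-\max_{0\le v\le1}\left[\phi(\eta_tv)-\lambda\phi(v)\right].
\label{eq:explicit}
\end{align}
For $t=\lambda=1/2$ it gives, numerically, a factor of about $0.924$. The two terms in~\eqref{eq:old} are then about $0.822$ and $0.748$. The points $(\phi(v),\phi(\eta_tv))$ trace the information bottleneck curve of the BSC~\cite{WZ}, whose use for repetition codes was suggested in~\cite[Remark 4]{EOS}.

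The additive bound of~\cite[Claim 2.6 and Proposition 2.4]{KH} is $\Ibsc(X^n;Y^n)\ge G(\lambda)-n\bar\Delta$, where $\bar\Delta$ is~\eqref{eq:Deltatop} without the constraint. For linear codes, Theorem~\ref{thm:main} replaces $n$ by $G(\lambda)/\lambda\le n$, and it replaces $\bar\Delta$ by $\inf_\eta\Delta_\eta\le\bar\Delta$.
\end{remark}

\begin{remark}
After optimization over $\lambda$, Theorem~\ref{thm:main} is strictly stronger than~\eqref{eq:EOS} for each individual code, unless the non-constant coordinates of $X^n$ are independent. In that exceptional case~\eqref{eq:EOS} is an equality. To see this, let $\eta_t^2<\lambda<\eta_t$. By~\eqref{eq:phi}, the bracket in~\eqref{eq:explicit} is at most $c_1(\eta_t-\lambda)v-c_2(\lambda-\eta_t^2)v^2$. Hence
\begin{align}
\Ibsc(X^n;Y^n)\ge\left(t-\frac{3c_1(\eta_t-\lambda)^2}{2(\lambda-\eta_t^2)}\right)\frac{G(\lambda)}{\lambda}.
\label{eq:quadratic}
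\end{align}
By Lemma~\ref{lem:derivative} below, the polynomial $G$ is concave, and $G'(0)$ is the number of non-constant coordinates. Outside the exceptional case $G'(0)>\dim C=G(1)$, so $G$ is not linear and $G(\lambda)/\lambda$ has a strictly negative derivative at $\eta_t$. Moving $\lambda$ slightly below $\eta_t$ in~\eqref{eq:quadratic} then gains to first order and loses only to second order.
\end{remark}

Part (c) and~\eqref{eq:order} give a two-sided estimate for all BMS channels. The cases $t=0$ and $t=1$ are trivial.

\begin{corollary}
\label{cor:BMS}
If $X^n$ is uniform on a coset of a binary linear code, then every BMS channel of capacity $t$ satisfies
\begin{align*}
\beta_0\cdot\Ibec{t}(X^n;Y^n)\le\Ibms(X^n;Y^n)\le\Ibec{t}(X^n;Y^n).
\end{align*}
\end{corollary}

The proof of Theorem~\ref{thm:main} uses a family of channels with parameters $a,b\ge0$, $a+b\le1$, and $0\le\eta<1$. Each coordinate is independently declared \emph{clean} with probability $a$, \emph{noisy} with probability $b$, and \emph{erased} otherwise. The receiver is told these states. It sees the clean bits exactly, and it sees the noisy bits through a BSC with crossover probability $(1-\rho)/2$, where $\rho=\sqrt\eta$. Let $J(a,b,\eta)=I(X^n;Y^n)$ for this channel. Then
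\begin{align*}
J(0,1,\eta_t)=\Ibsc(X^n;Y^n),\qquad J(\lambda,0,\eta)=G(\lambda).
\end{align*}
Let $Y_{\sim i}$ denote all outputs except the $i$th, and put
\begin{align*}
M_i=\E\big[(-1)^{X_i}\,\big|\,Y_{\sim i}\big],\qquad V_i=M_i^2 .
\end{align*}
We need two lemmas, in both of which $X^n$ is as in Theorem~\ref{thm:main}. The first is a standard EXIT function calculation; see~\cite{MMRU}.

\begin{lemma}
\label{lem:derivative}
Along any path on which $a$, $b$ and $\rho$ are continuously differentiable, the derivative of $J$ is
\begin{align}
\dot J=\sum_{i=1}^n\E\Big[(\dot a+\dot b)L(0,V_i)&-\dot b\,L(\eta,V_i)\nonumber\\[-2mm]
&-b\,\dot\eta\,\partial_\eta L(\eta,V_i)\Big].
\label{eq:derivative}
\end{align}
Moreover, for all $b$ and $\eta$,
\begin{align}
\sum_{i=1}^n\Pr(V_i<1)=G'(a),
\label{eq:count}
\end{align}
and this quantity is non-increasing in $a$.
\end{lemma}

\begin{proof}
Give coordinate $i$ its own parameters $a_i,b_i,\eta_i$. The mutual information is a polynomial in the $a_i$ and $b_i$, with coefficients that are smooth in the $\sqrt{\eta_i}$. By the chain rule it equals $I(X^n;Y_{\sim i})+I(X_i;Y_i|Y_{\sim i})$, and
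\begin{align*}
I(X_i;Y_i|Y_{\sim i})=\E\big[(a_i+b_i)L(0,V_i)-b_iL(\eta_i,V_i)\big].
\end{align*}
Neither $I(X^n;Y_{\sim i})$ nor the law of $V_i$ depends on the parameters of coordinate $i$. Differentiating in these parameters and summing over $i$ gives~\eqref{eq:derivative}.

Since $\eta<1$, a noisy output never rules out a codeword. So $V_i=1$ exactly when the clean bits outside coordinate $i$ determine $X_i$. It follows that $\Pr(V_i<1)$ depends only on $a$ and is non-increasing in $a$. To evaluate it, take $b=0$. The posterior is then uniform on an affine space, so $V_i\in\{0,1\}$ and $\Pr(V_i<1)=\E L(0,V_i)$. Now~\eqref{eq:count} follows from~\eqref{eq:derivative}.
\end{proof}

The second lemma is an averaged form of inequality (6) of~\cite{HKMU}. We include their argument for completeness.

\begin{lemma}
\label{lem:constraint}
If $b>0$, then $\sum_{i=1}^n\E\chi_j(\eta,V_i)\ge0$ for all $j\ge1$.
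\end{lemma}

\begin{proof}
Since $\chi_j(0,v)=0$, we may assume $\gamma:=\artanh\rho>0$. Fix an output. Let $T$ be its set of noisy coordinates, and let $y_i$, $i\in T$, be the bits received there. The posterior $\mu$ is supported on the affine space $A$ of words in $C+u$ that agree with the clean bits. On $A$,
\begin{align*}
\mu(w)\propto\exp\Big(\gamma\sum_{i\in T}(-1)^{w_i+y_i}\Big).
\end{align*}
Let $U_i$ be the mean of $(-1)^{w_i+y_i}$ under $\mu$. Draw $W_0,\ldots,W_{2j}$ independently from $\mu$, and let $D=W_1+\cdots+W_{2j}$ modulo $2$. Translation by a sum of an even number of elements of $A$ permutes $A$. Thus, given $D$, the function $\mu(\cdot+D)$ is a probability distribution on $A$. Non-negativity of divergence and independence of the draws give
\begin{align}
0\le\E\ln\frac{\mu(W_0)}{\mu(W_0+D)}=\gamma\sum_{i\in T}\big(U_i-U_i^{2j+1}\big).
\label{eq:correlation}
\end{align}
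Now average over the output. The event $i\in T$ has probability $b$ and is independent of $(X^n,Y_{\sim i})$. Given this event and $Y_{\sim i}$, the sign $(-1)^{y_i}$ equals $s$ with probability $(1+s\rho M_i)/2$. Bayes' rule then gives $U_i=(\rho+sM_i)/(1+s\rho M_i)$. So the right-hand side of~\eqref{eq:correlation} has mean $\gamma b\sum_i\E\chi_j(\eta,V_i)$.
\end{proof}

We also use the even function
\begin{align}
K(y)&=\cosh y\cdot\big(1-\phi(\tanh^2y)\big)\nonumber\\
&=\log(e)\big[\cosh y\,\ln(2\cosh y)-y\sinh y\big].
\label{eq:K}
\end{align}
Let $U=\tanh y$. Expanding $\ln\cosh y=-\frac12\ln(1-U^2)$ and $y=\artanh U$ in powers of $U$, and using $\sum_{j\ge1}\frac1{2j(2j+1)}=1-\ln2$, we get
\begin{align}
K'(y)&=\log(e)\big[\sinh y\,\ln(2\cosh y)-y\cosh y\big]\nonumber\\
&=-\log(e)\cosh y\sum_{j\ge1}\frac{U-U^{2j+1}}{2j(2j+1)}.
\label{eq:Kprime}
\end{align}
Let $\rho=\tanh\gamma$ and $m=\tanh\xi$. By the Bayes computation above, a bit of bias $m$ observed through the BSC has squared posterior bias $\tanh^2(\gamma+s\xi)$, $s=\pm1$, with probability
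\begin{align*}
\frac{1+s\rho m}2=\frac{\cosh(\gamma+s\xi)}{2\cosh\gamma\cosh\xi}.
\end{align*}
Therefore $\cosh\gamma\cdot L(\eta,v)=\sum_sK(\gamma+s\xi)/(2\cosh\xi)$, and~\eqref{eq:Kprime} yields
\begin{align}
\frac{\partial}{\partial\gamma}\big[\cosh\gamma\cdot L(\eta,v)\big]
=-\log(e)\cosh\gamma\sum_{j\ge1}\frac{\chi_j(\eta,v)}{2j(2j+1)},
\label{eq:identity}
\end{align}
where $\eta=\tanh^2\gamma$. This also holds at $v=1$, where both sides are zero.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eta=\tanh^2\gamma\in[0,\eta_t]$ with $\gamma\ge0$, put
\begin{align*}
\theta=\frac{z_t}{\sqrt{1-\eta}}=z_t\cosh\gamma\in(0,1].
\end{align*}
We first follow the path of~\cite{HKMU}, on which $a=1-\theta$, $b=\theta$, and $\gamma$ varies. By~\eqref{eq:derivative}, \eqref{eq:identity} and Lemma~\ref{lem:constraint},
\begin{align*}
\frac{dJ}{d\gamma}=\theta\log(e)\sum_{j\ge1}\frac{\sum_i\E\chi_j(\eta,V_i)}{2j(2j+1)}\ge0 .
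\end{align*}
Since $\theta=1$ at $\eta=\eta_t$, every $\eta\in[0,\eta_t]$ satisfies
\begin{align}
\Ibsc(X^n;Y^n)\ge J(1-\theta,\theta,\eta).
\label{eq:stage1}
\end{align}

Next, fix $\eta$ and move to the BEC along the straight line
\begin{align*}
a=(1-\tau)(1-\theta)+\tau\lambda,\quad b=(1-\tau)\theta,\quad 0\le\tau\le1 .
\end{align*}
On this line~\eqref{eq:derivative} becomes
\begin{align}
\frac{dJ}{d\tau}=\sum_{i=1}^n\E\big[\theta L(\eta,V_i)-(1-\lambda)L(0,V_i)\big].
\label{eq:stage2}
\end{align}
The events $V_i=1$ contribute nothing to this sum. Let $\tau<1$, so that $b>0$. If $G'(a)>0$, then by~\eqref{eq:count} the formula
\begin{align*}
\Pr(V\in\cdot\,)=\frac1{G'(a)}\sum_{i=1}^n\Pr(V_i\in\cdot\,,\ V_i<1)
\end{align*}
defines a probability law. It is $\eta$-admissible, by Lemma~\ref{lem:constraint} and because $\chi_j(\eta,1)=0$. Comparing~\eqref{eq:stage2} with~\eqref{eq:Delta}, we obtain $dJ/d\tau\le\Delta_\eta G'(a)$. If $G'(a)=0$, both sides of this inequality vanish. Since $a\ge\tau\lambda$, $G'$ is non-increasing, and $\Delta_\eta\ge0$, integration gives
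\begin{align*}
G(\lambda)-J(1-\theta,\theta,\eta)\le\Delta_\eta\int_0^1G'(\tau\lambda)\,d\tau=\frac{\Delta_\eta}{\lambda}\,G(\lambda).
\end{align*}
Combining this with~\eqref{eq:stage1} and optimizing over $\eta$ proves~\eqref{eq:main}.

\emph{Part (a).} Put $d=\lambda-1+z_t$. Every $V$ is $0$-admissible, so $\Delta_0=\max\{d,0\}$. Thus $\beta(t,\lambda)=1$ when $d\le0$. If $\lambda\ge\eta_t$, then $\phi(\eta_tv)\le\eta_t\phi(v)\le\lambda\phi(v)$ by~\eqref{eq:phi}, and~\eqref{eq:explicit} gives $\beta(t,\lambda)\ge t/\lambda$. The reverse inequality is~\eqref{eq:main} for one uncoded bit.

\emph{Part (b).} By~\eqref{eq:explicit}, $\beta(t,\lambda)$ is at least the minimum over $[0,1]$ of the continuous function
\begin{align*}
v\mapsto\frac{t-\phi(\eta_tv)}{\lambda}+\phi(v).
\end{align*}
At $v=1$ it equals $1>\alpha_t$. For $v<1$ the numerator is positive, so the function strictly exceeds $(t-\phi(\eta_tv))/\eta_t+\phi(v)\ge\alpha_t$. Hence $\beta(t,\lambda)>\alpha_t$.

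To prove $\beta(t,\lambda)>(1-z_t)/\lambda$, we need an $\eta$ with $\Delta_\eta<d$, where now $d>0$. From~\eqref{eq:phi} we have $L(\eta,v)\le L(0,v)-c_1\eta(1-v)$ and $L(0,v)\le1-c_1v$. Since $\theta\ge z_t$, the expression averaged in~\eqref{eq:Delta}, at $V=v$, is at most
\begin{align*}
(d+\theta-z_t)(1-c_1v)-z_tc_1\eta(1-v).
\end{align*}
This is affine in $v$. At $v=0$ it equals $d-z_t(c_1-\frac12)\eta+O(\eta^2)$, and at $v=1$ it equals $(1-c_1)d+O(\eta)$. As $c_1>\frac12$, both values are below $d$ for small $\eta>0$.

\emph{Part (c).} Write $\eta=\eta_t$ and $\delta=1-\beta_0$, and note that $\delta<1/6$. By~\eqref{eq:Deltatop} with $\lambda=t=\phi(\eta)$, it suffices to show that every $\eta$-admissible $V$ satisfies
\begin{align}
\E\left[\frac{\phi(\eta V)}{\phi(\eta)}-\phi(V)\right]\le\delta .
\label{eq:goal}
\end{align}
We bound each of the two terms by a quadratic. Let $\kappa=1-c_1\eta/\phi(\eta)$. Since $c_{k+1}\ge c_k/6$ for all $k$, we have $\kappa\ge\eta/6\ge\delta\eta$. Using $v^k\le v^2$ for $k\ge2$,
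\begin{align}
\frac{\phi(\eta v)}{\phi(\eta)}\le(1-\kappa)v+\kappa v^2\le v-\delta\eta v(1-v).
\label{eq:quad1}
\end{align}
For the second term, write
\begin{align*}
\phi(v)=\log(e)\Big[\sqrt v\,\artanh\sqrt v+\tfrac12\ln(1-v)\Big].
\end{align*}
As $\artanh(1/\sqrt2)=\ln(1+\sqrt2)$, this gives $\phi(\frac12)=\beta_0-\frac12$ and $\phi'(\frac12)=\beta_0$. The function $\phi(v)/v$ is convex by~\eqref{eq:phi}. At $v=\frac12$ it has value $1-2\delta$ and slope $2\delta$. It lies above its tangent there, so
\begin{align}
\phi(v)\ge v-\delta v(3-2v).
\label{eq:quad2}
\end{align}
Let $q(v)=(1-v)\big(1-(2-\eta)v\big)$. Subtracting~\eqref{eq:quad2} from~\eqref{eq:quad1} gives
\begin{align*}
\frac{\phi(\eta v)}{\phi(\eta)}-\phi(v)\le\delta\big(1-q(v)\big).
\end{align*}
It remains to show that $\E q(V)\ge0$. For $j=1$ the bracket in~\eqref{eq:chi} equals $(1-\eta)(1-v)/(1+s\rho m)^2$, and summing over $s$ gives
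\begin{align}
\chi_1(\eta,v)=\sqrt\eta\,(1-\eta)\,\frac{q(v)}{(1-\eta v)^2}.
\label{eq:chi1}
\end{align}
Let $v_0=1/(2-\eta)$. Then $q\ge0$ on $[0,v_0]$ and $q\le0$ on $[v_0,1]$. On both intervals,
\begin{align*}
q(v)\ge\frac{(1-\eta v_0)^2}{(1-\eta v)^2}\,q(v).
\end{align*}
By~\eqref{eq:chi1}, the right-hand side is a positive constant times $\chi_1(\eta,v)$. Admissibility therefore gives $\E q(V)\ge0$, and~\eqref{eq:goal} follows.
\end{proof}

\section{Information Combining}
\label{sec:combining}

Suppose that one bit $X\sim\mathrm{Bern}(1/2)$ is sent $n$ times. On the BEC of capacity $t$ the mutual information is $1-(1-t)^n$. Corollary~\ref{cor:BMS} applies to this code, but here the constant can be improved further.

\begin{theorem}
\label{thm:combining}
Let $Y^n$ be the result of sending $X\sim\mathrm{Bern}(1/2)$ through $n$ independent copies of a BMS channel of capacity $t$. Then
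\begin{align}
I(X;Y^n)\ge0.925\,\big(1-(1-t)^n\big).
\label{eq:combining}
\end{align}
\end{theorem}

We bound the conditional entropy in terms of one value of the Fourier transform of the (exponentially tilted) law of the log-likelihood ratio. That such transforms multiply under repetition is a basic tool of density evolution~\cite{RU}.

\begin{proof}
By~\eqref{eq:order} it is enough to treat the BSC, and we may assume $0<t<1$. Let $\gamma=\artanh\sqrt{\eta_t}$ and $\omega=\sqrt{\log(e)-1}$. For $y\in\{0,1\}^n$, put $S(y)=\sum_i(-1)^{y_i}$. The output $y$ has probability $\cosh(\gamma S(y))/(2\cosh\gamma)^n$, and it leaves $X$ with bias $\tanh(\gamma S(y))$. By~\eqref{eq:K} and Lemma~\ref{lem:K} in the Appendix,
\begin{align}
H(X|Y^n)&=\frac{\sum_yK(\gamma S(y))}{(2\cosh\gamma)^n}\nonumber\\
&\le0.075+0.925\left(\frac{\cos\omega\gamma}{\cosh\gamma}\right)^n,
\label{eq:fourier}
\end{align}
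where we used $\sum_y\cos(\omega\gamma S(y))=(2\cos\omega\gamma)^n$. If $\omega\gamma\le\pi/2$, the same lemma gives
\begin{align*}
0\le\frac{\cos\omega\gamma}{\cosh\gamma}\le\frac{K(\gamma)}{\cosh\gamma}=1-t,
\end{align*}
and~\eqref{eq:combining} follows. At $\omega\gamma=\pi/2$, inequality~\eqref{eq:fourier} says that $I(X;Y^n)\ge0.925$. By data processing this remains true for every larger $\gamma$, which settles the other case.
\end{proof}

\begin{remark}
Take $n=5$ and the BSC with $p=1/4$. Grouping the outputs by the size of the majority gives
\begin{align*}
I(X;Y^5)&=1-\frac{244\,h(\frac1{244})+420\,h(\frac1{28})+360\,h(\frac14)}{1024}\\
&=0.6144\ldots
\end{align*}
The BEC of the same capacity gives $1-h(\frac14)^5=0.6485\ldots$, and the ratio is below $0.948$. So the best constant in Corollary~\ref{cor:BMS} lies between $0.899$ and $0.948$, and the best constant in Theorem~\ref{thm:combining} lies between $0.925$ and $0.948$. We do not know whether $0.92$ is valid for all linear codes.
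\end{remark}

\section{Applications}

We apply Theorem~\ref{thm:main} to the class of codes studied in~\cite[Section IV]{EOS}.

\begin{definition}[\cite{EOS}]
A code of length $n$ and rate $R$ is \emph{$\eps$-information-capacity achieving for the BEC} if a uniform codeword satisfies $G(\lambda)\ge n(R-\eps)$ whenever $\lambda>R$.
\end{definition}

\begin{theorem}
\label{thm:application}
Let $0\le\eps<R<1$, and let $X^n$ be uniform on a binary linear code of rate $R$ that is $\eps$-information-capacity achieving for the BEC. Every BMS channel of capacity $0<t<1$ satisfies
\begin{align}
\Ibms(X^n;Y^n)&\ge n(R-\eps)\,\beta(t,R),\label{eq:app1}\\
\Ibms(X^n;Y^n)&\ge n\Big(1-\frac\eps R\Big)\beta_0\min\{t,R\}.\label{eq:app2}
\end{align}
\end{theorem}

\begin{proof}
By continuity, $G(R)\ge n(R-\eps)$. Theorem~\ref{thm:main} with $\lambda=R$, together with~\eqref{eq:order}, gives~\eqref{eq:app1}. The function $G$ is concave and non-decreasing with $G(0)=0$, so $G(t)\ge\min\{t/R,1\}\,G(R)$. Corollary~\ref{cor:BMS} now gives~\eqref{eq:app2}.
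\end{proof}

No code of rate $R$ carries more than $n\min\{t,R\}$ bits, so~\eqref{eq:app2} is tight to within the factor $\beta_0(1-\eps/R)$ at every noise level. Theorem~3 of~\cite{EOS} is~\eqref{eq:app1} with $\min\{t/R,\alpha_t\}$ in place of $\beta(t,R)$. By parts (a) and (b) of Theorem~\ref{thm:main}, the two agree when $\eta_t\le R$, and~\eqref{eq:app1} is strictly larger otherwise.

For these particular codes the additive bound of~\cite{KH} is already effective, and our gain over it is modest. By Remark~\ref{rem:explicit}, inequality~\eqref{eq:app1} is never weaker. For $t=R\to0$ and $\eps=o(R)$, the bound of~\cite{KH} guarantees the fraction $1-\max_v[v-\phi(v)]\approx0.891$ of $nR$, and~\eqref{eq:app2} guarantees $\beta_0\approx0.899$.

\appendix

\begin{lemma}
\label{lem:K}
Let $K$ be as in~\eqref{eq:K}, and let $\omega=\sqrt{\log(e)-1}=0.6653\ldots$. Then $K(y)\ge\cos\omega y$ for $0\le\omega y\le\pi/2$. Furthermore, for all real $y$,
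\begin{align*}
K(y)\le0.075\cosh y+0.925\cos\omega y .
\end{align*}
\end{lemma}

\begin{proof}
Let $F(y)=\tanh^2y-\phi(\tanh^2y)$. The function $v-\phi(v)$ is strictly concave and vanishes at $0$ and $1$. So on $[0,\infty)$ the function $F$ is non-negative, starts at $0$, and first increases and then decreases. Differentiating~\eqref{eq:Kprime} gives $K''=K-\log(e)/\cosh y$, that is,
\begin{align}
K''+\omega^2K=\log(e)\,F(y)\cosh y .
\label{eq:ode}
\end{align}
For any smooth $g$, with $r=g''+\omega^2g$, and any base point $y_0$, variation of constants gives
\begin{align}
g(y)={}&g(y_0)\cos\omega(y-y_0)+g'(y_0)\frac{\sin\omega(y-y_0)}\omega\nonumber\\
&+\int_{y_0}^y\frac{\sin\omega(y-x)}\omega\,r(x)\,dx .
\label{eq:duhamel}
\end{align}
Take $g=K$ and $y_0=0$. Since $K(0)=1$, $K'(0)=0$ and $F\ge0$, the first claim follows.

For the second claim take $g(y)=0.075\cosh y+0.925\cos\omega y-K(y)$. This function is even, so we must show that $g\ge0$ on $[0,\infty)$. By~\eqref{eq:Kprime} we have $K\le1$. Hence $g(y)\ge0.075\cosh4-1.925>0$ for $y\ge4$. It remains to treat $[0,4]$, on which $\omega y<\pi$. By~\eqref{eq:ode},
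\begin{align*}
r(y)=\log(e)\,\big(0.075-F(y)\big)\cosh y .
\end{align*}
We need four values, each obtained by substitution in~\eqref{eq:K} and~\eqref{eq:Kprime}:
\begin{align*}
F(1.5)&=0.094\ldots, & F(2.25)&=0.043\ldots,\\
g(2.25)&=0.0093\ldots, & g'(2.25)&=0.0054\ldots
\end{align*}
The first two show that there are points $0<y_1<1.5<y_2<2.25$ such that $r\le0$ on $[y_1,y_2]$ and $r\ge0$ on the rest of $[0,4]$.

On $[0,y_1]$, use~\eqref{eq:duhamel} with $y_0=0$. Since $g(0)=g'(0)=0$, we get $g\ge0$.

On $[y_2,4]$, use~\eqref{eq:duhamel} with $y_0=2.25$. The integral is non-negative on both sides of $y_0$. For $y\ge y_0$ the other two terms are non-negative too, because $1.75\,\omega<\pi/2$. For $y_2\le y<y_0$ we have $y_0-y<0.75$, so their sum is at least $0.009\cos(0.5)-0.006\cdot0.75>0$.

On $[y_1,y_2]$, let $f=g/\sin\omega y$. Then $(f'\sin^2\omega y)'=r\sin\omega y\le0$, so $f'$ can change sign only from positive to negative. The minimum of $f$ is therefore attained at $y_1$ or $y_2$, where we have already shown that $g\ge0$.
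\end{proof}

\begin{thebibliography}{99}

\bibitem{Sasoglu}
E.~\c{S}a\c{s}o\u{g}lu, ``Polar coding theorems for discrete systems,'' Ph.D. dissertation, EPFL, 2011.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{Sam16}
A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp. 5446--5464, 2016.

\bibitem{EOS}
U.~Erez, O.~Ordentlich, and S.~Shamai (Shitz), ``Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining,'' arXiv:2401.14710, 2024.

\bibitem{HSS}
J.~H\k{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. 53rd ACM Symp. Theory of Computing}, 2021, pp. 1479--1488.

\bibitem{HKMU}
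H.~Hassani, S.~Kudekar, M.~Mondelli, and R.~Urbanke, ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.

\bibitem{KH}
D.~Kougang-Yombi and J.~H\k{a}z{\l}a, ``A quantitative version of more capable channel comparison,'' arXiv:2401.14214, 2024.

\bibitem{LH}
I.~Land and J.~Huber, ``Information combining,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~3, no.~3, pp. 227--330, 2006.

\bibitem{SSZ}
I.~Sutskover, S.~Shamai, and J.~Ziv, ``Extremes of information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp. 1313--1325, 2005.

\bibitem{WZ}
A.~Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications---I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp. 769--772, 1973.

\bibitem{MMRU}
C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, pp. 4793--4821, 2009.

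\bibitem{RU}
T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\end{thebibliography}

\end{document}
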